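\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Boxes}{\mathcal{B}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EM}{\mathcal{F}_{\mathrm{EM}}^d}
\newcommand{\HK}{V_{\mathrm{HK}\zero}}
\newcommand{\fEM}{\widehat f_{\mathrm{EM}}}
\newcommand{\fHK}{\widehat f_{\mathrm{HK}\zero,V}}
\newcommand{\fit}{\widehat\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the risk bounds for least squares under entire
monotonicity and bounded Hardy-Krause variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

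\begin{document}
\maketitle

\begin{abstract}
We study least squares regression on a $d$-dimensional lattice when the
regression function is entirely monotone or has bounded Hardy-Krause
variation. Fang, Guntuboyina and Sen showed that in both cases the risk is at
most of order $n^{-2/3}(\log n)^{(2d-1)/3}$. Their argument rests on the
metric entropy of multivariate distribution functions. We give a short,
self-contained proof of their finite sample bounds that involves no covering
numbers. It uses dyadic averaging, the Cauchy-Schwarz inequality and the usual
bound for the maximum of finitely many Gaussian variables. For the entirely
monotone estimator, the proof also lowers the logarithmic factor in the
remainder term from $(\log n)^{3d/2}(\log\log n)^{(2d-1)/2}$ to $(\log n)^d$,
which we show to be the correct order.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an unknown function $f^*:[0,1]^d\to\R$, $d\ge1$, is observed with
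noise on a lattice. Given positive integers $n_1,\dots,n_d$ with product $n$,
let $\I:=\prod_{j=1}^d\{0,\dots,n_j-1\}$ and $x_i:=(i_1/n_1,\dots,i_d/n_d)$
for $i\in\I$. The data are
\begin{equation}\label{model}
y_i=f^*(x_i)+\xi_i,\qquad
\xi_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\qquad i\in\I,
\end{equation}
and an estimator $\widehat f$ is judged by its risk
\[
\Risk(\widehat f,f^*):=\frac1n\,\E\sum_{i\in\I}
\bigl(\widehat f(x_i)-f^*(x_i)\bigr)^2 .
\]
Fang, Guntuboyina and Sen \cite{FGS} studied two least squares estimators
(LSEs) in this model. The first, $\fEM$, minimizes $\sum_i(y_i-f(x_i))^2$ over
the class $\EM$ of \emph{entirely monotone} functions. The second, $\fHK$,
minimizes the same criterion over functions whose \emph{Hardy-Krause
variation} $\HK(f)$ is at most $V$. For $d=1$ these are isotonic regression
and total variation denoising. The main result of \cite{FGS} (Theorem~4.1
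there for $\fEM$, and Theorem~4.5 for $\fHK$) is that both have risk at most
of order $n^{-2/3}(\log n)^{(2d-1)/3}$, so that the dimension enters the rate
only through the logarithm.

Our purpose is to prove these two theorems directly, for every lattice and
with their full dependence on $\sigma$ and on the variation. The proof has two
steps. First, on a box with $m$ points, a Haar decomposition of the noise
gives
\[
\ip{\xi}{h}\le X\|h\|+Y\sqrt m\,(\text{variation of }h)
\qquad\text{for all }h\text{ at once},
\]
where the moments of $X$ and $Y$ are easy to bound. The result for $\fHK$
follows immediately. Second, although the variation of $\fEM$ is not
constrained, monotonicity bounds it on suitable boxes in terms of the
estimation error itself. Adding the above inequality over these boxes gives
the result for $\fEM$. The remainder term so obtained is smaller than the one
in \cite{FGS} and cannot be improved, which answers a question raised in
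\cite[Section~4.1]{FGS}. The minimax lower bounds of \cite{FGS} and their
adaptation results for $\fHK$ are separate theorems, which we do not revisit.

Section~\ref{sec:defs} recalls the two constraints and Section~\ref{sec:risk}
states the results. Section~\ref{sec:earlier} compares the argument with
earlier ones and credits the ideas it borrows. The results are proved in
Section~\ref{sec:proofs} from two lemmas, whose proofs are in
Section~\ref{sec:lemmas}.

\section{Entire monotonicity and Hardy-Krause variation on a lattice}
\label{sec:defs}

We write $\preceq$ for the coordinatewise order, $\|\cdot\|$ for the Euclidean
norm, and $\zero$, $\one$ for the least and greatest points of $[0,1]^d$.
Positive constants $C_d$ and $c_d$ depend only on $d$ and may change from line
to line.

Let $x\preceq x'$ be distinct points of $[0,1]^d$. The \emph{quasi-volume} of
$f$ on $[x,x']$ is
\[
\Delta(f;[x,x']):=\sum_{T\subseteq\{j:\,x_j<x'_j\}}(-1)^{|T|}f(x_T,x'_{T^c}),
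\]
where $(x_T,x'_{T^c})$ takes its coordinates in $T$ from $x$ and the others
from $x'$. The class $\EM$ consists of the functions all of whose
quasi-volumes are nonnegative. Such functions are in particular nondecreasing
in each coordinate. The Hardy-Krause variation anchored at $\zero$ is
\[
\HK(f):=\sum_{\varnothing\ne S\subseteq\{1,\dots,d\}}\ \sup_{\mathcal P}
\sum_{A\in\mathcal P}|\Delta(f;A)|,
\]
where $\mathcal P$ runs over the grids of $|S|$-dimensional rectangles
obtained by subdividing each side of the face
$U_S:=\{x\in[0,1]^d:x_j=0\text{ for }j\notin S\}$.

We need the discrete form of these notions. A \emph{box} is a set
$B=\{i\in\I:p\preceq i\preceq q\}$ with $p\preceq q$ in $\I$. For $z\in B$,
let $a_z\in\R^B$ be the indicator of $\{i\in B:i\succeq z\}$. Telescoping in
each coordinate shows that every $\theta\in\R^B$ satisfies
\begin{equation}\label{steps}
\theta=\sum_{z\in B}\beta_z(\theta)\,a_z,\qquad
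\beta_z(\theta):=\sum_{T\subseteq\{j:\,z_j>p_j\}}(-1)^{|T|}\theta_{z-e_T},
\end{equation}
where $e_T\in\{0,1\}^d$ is the indicator of $T$. Note that $a_p$ is constant
and $\beta_p(\theta)=\theta_p$. Define the seminorm
\[
V_B(\theta):=\sum_{z\in B\setminus\{p\}}|\beta_z(\theta)|.
\]
For $\theta\in\R^\I$ we write $\theta_B$ for its restriction to $B$ and put
$V_B(\theta):=V_B(\theta_B)$.

Let $\theta^f:=(f(x_i))_{i\in\I}$. If $z\ne p$ and $S=\{j:z_j>p_j\}$, then
$\beta_z(\theta^f_B)=\Delta(f;[x_{z-e_S},x_z])$. For $f\in\EM$ these numbers
are nonnegative, so evaluating \eqref{steps} at $q$ gives
\begin{equation}\label{emvar}
V_B(\theta^f)=\theta^f_q-\theta^f_p\qquad\text{for }f\in\EM.
\end{equation}
When $B=\I$, the rectangles $[x_{z-e_S},x_z]$ with a given $S$ are distinct
cells of one grid on $U_S$, so
\begin{equation}\label{hkvar}
V_\I(\theta^f)\le\HK(f)\qquad\text{for every }f.
\end{equation}
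Conversely, the indicator of $[x_z,\one]$ is entirely monotone, has lattice
values $a_z$, and has Hardy-Krause variation $1$ if $z\ne\zero$. Hence both
LSEs exist, and their fitted values are projections of $y$ onto polyhedra.

\section{Risk results}\label{sec:risk}

All results concern the model \eqref{model}, with arbitrary $d\ge1$,
$n_1,\dots,n_d\ge1$ and $\sigma>0$. We put
\[
\Lambda:=\prod_{j=1}^d\log(en_j)\le(\log(en))^d .
\]

\subsection{Risk results for \texorpdfstring{$\fEM$}{the entirely monotone LSE}}

\begin{theorem}\label{thm:em}
If $f^*\in\EM$ and $V^*:=f^*(\one)-f^*(\zero)$, then
\[
\Risk(\fEM,f^*)\le
C_d\Bigl(\frac{\sigma^2V^*}{n}\Bigr)^{\frac23}
\Bigl(\log\Bigl(2+\frac{V^*\sqrt n}{\sigma}\Bigr)\Bigr)^{\frac{2d-1}3}
+C_d\frac{\sigma^2}{n}\Lambda .
\]
\end{theorem}

Here $V^*=\HK(f^*)$, by the same telescoping as in \eqref{emvar}. Theorem~4.1
of \cite{FGS} is this inequality with $\Lambda$ replaced by the larger
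quantity $(\log(en))^{3d/2}(\log(e\log(en)))^{(2d-1)/2}$. The authors ask
whether that factor is needed. Theorem~\ref{thm:em} and the next result show
that the right factor is $\Lambda$.

\begin{proposition}\label{prop:sharp}
If $f^*$ is constant, then $\Risk(\fEM,f^*)\ge c_d\,\sigma^2\Lambda/n$.
\end{proposition}

This proposition is a complement and is not used in the proofs of the upper
bounds.

\subsection{Risk results for \texorpdfstring{$\fHK$}{the Hardy-Krause LSE}}

\begin{theorem}\label{thm:hk}
If $\HK(f^*)\le V$, then
\[
\Risk(\fHK,f^*)\le
C_d\Bigl(\frac{\sigma^2V}{n}\Bigr)^{\frac23}
\Bigl(\log\Bigl(2+\frac{V\sqrt n}{\sigma}\Bigr)\Bigr)^{\frac{2d-1}3}
+C_d\frac{\sigma^2}{n}.
\]
If in addition $f^*\in\EM$, the same bound holds for the LSE over
$\{f\in\EM:\HK(f)\le V\}$.
\end{theorem}

The two assertions are Theorems~4.5 and~4.3 of \cite{FGS}.

\section{On earlier approaches to the rate
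\texorpdfstring{$n^{-2/3}$}{n\^{}(-2/3)}}\label{sec:earlier}

The proofs in \cite{FGS} reduce the risk to a localized Gaussian width by a
theorem of Chatterjee \cite{Cha}, bound the width by Dudley's integral, and
insert the entropy bound of Blei, Gao and Li \cite{BGL}. That bound comes in
turn from the small ball estimate of Dunker, K\"uhn, Lifshits and Linde
\cite{DKLL} for the Brownian sheet. For $\fEM$ there is also a division of the
lattice into dyadic blocks, with a union bound over the ways of sharing the
squared error among them. Entropy bounds for distribution functions remain the
basic tool in recent work on related classes, such as \cite{KG}. None of the
results just cited is used below.

Our first step (Lemma~\ref{lem:noise}) treats a low-dimensional projection of
the noise by Cauchy-Schwarz and the rest by $\ell^1$--$\ell^\infty$ duality.
This device is familiar from work on the LASSO and on total variation
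denoising; see Wang, Sharpnack, Smola and Tibshirani \cite{WSST} and Dalalyan,
Hebiri and Lederer \cite{DHL}. The closest earlier work is that of H\"utter,
Mao, Rigollet and Robeva \cite{HMRR}, who use the spectral decomposition of
the difference operator to estimate Monge matrices without entropy bounds.
This is a problem with $d=2$ and a larger cone. Their bound contains the term
$n^{-2/3}\log n$, but also a term $\sigma^2/\min(n_1,n_2)$, which is necessary
for their cone and is at least $\sigma^2n^{-1/2}$. Ortelli and van de Geer
\cite{OvdG} use projections in every dimension for an estimator penalized by
Vitali variation. Up to logarithms their rate is $n^{-(H_d+1)/(2H_d+1)}$ with
$H_d=\sum_{j\le d}1/j$, which is slower than $n^{-2/3}$ when $d\ge2$.

The projection we use is the hyperbolic cross of tensor Haar functions, a
standard object in approximation theory \cite{Tem}. The estimate of the
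remaining layers one at a time is a discrete form of the series expansion
argument for the Brownian sheet in \cite{DKLL} and in K\"uhn and Linde
\cite{KL}. Thus an estimate of this kind already lies at the bottom of the
chain of results used in \cite{FGS}. We prove it in full and apply it to the
regression noise itself, after which the rest of the chain is unnecessary.

Blocks that shrink dyadically toward the boundary appear in \cite{FGS} and,
before that, in Chatterjee, Guntuboyina and Sen \cite{CGS}. We combine them
differently. In \cite{FGS}, the amount by which the fit leaves the range of
$f^*$ is bounded on each block separately in terms of the whole error. In our
second step (Lemma~\ref{lem:boxes}), Cauchy's condensation argument bounds the
weighted sum of squares of all these amounts at once. Since
Lemma~\ref{lem:noise} holds for all $h$ simultaneously, Cauchy-Schwarz then
takes the place of the union bound.

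\section{Proofs of risk results}\label{sec:proofs}

\subsection{Preliminaries}

After dividing $y$, $f^*$ and $V$ by $\sigma$, we may assume that $\sigma=1$.
Let $\theta^*:=\theta^{f^*}$, let $\fit\in\R^\I$ be the fitted values of the
LSE under consideration, and put $h:=\fit-\theta^*$. With
\[
\phi(v):=v^{2/3}\bigl(\log(2+v)\bigr)^{(2d-1)/3},\qquad v\ge0,
\]
Theorem~\ref{thm:em} asserts that
$\E\|h\|^2\le C_d(\phi(V^*\sqrt n)+\Lambda)$, and Theorem~\ref{thm:hk} that
$\E\|h\|^2\le C_d(\phi(V\sqrt n)+1)$.

Since $f^*$ is feasible, $\|y-\fit\|^2\le\|y-\theta^*\|^2$, that is,
$\|h\|^2\le2\ip{\xi}{h}$. As $2Z\|h\|\le\frac12\|h\|^2+2Z^2$, it follows that
\begin{equation}\label{basic}
\ip{\xi}{h}\le Z\|h\|+W\qquad\text{implies}\qquad\|h\|^2\le4Z^2+4W.
\end{equation}
Inequalities of the required form come from the following lemma, proved in
Section~\ref{sec:noise}.

\begin{lemma}\label{lem:noise}
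For every box $B$ and every $v\ge0$, there are random variables $X,Y\ge0$ with
\[
\E X^2+\E Y^2+v\,\E Y\le C_d\bigl(1+\phi(v)\bigr)
\]
such that
\[
\ip{\xi_B}{\theta}\le X\|\theta\|+Y\sqrt{|B|}\,V_B(\theta)
\qquad\text{for all }\theta\in\R^B.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:hk}}

For either estimator, \eqref{hkvar} gives $V_\I(h)\le2V$.
Lemma~\ref{lem:noise} with $B=\I$ and $v=V\sqrt n$ therefore yields
$\ip{\xi}{h}\le X\|h\|+2vY$. By \eqref{basic},
$\E\|h\|^2\le4\E X^2+8v\,\E Y\le C_d(1+\phi(v))$. \qed

\subsection{Proof of Theorem~\ref{thm:em}}

We use the following partition, constructed in Section~\ref{sec:boxes}.

\begin{lemma}\label{lem:boxes}
There is a partition $\Boxes$ of $\I$ into at most $C_d\Lambda$ boxes such
that $\sum_{B\in\Boxes}|B|^{1/3}\le C_dn^{1/3}$ and
\begin{equation}\label{condense}
\sum_{B\in\Boxes}|B|\max_{i\in B}g_i\le4^d\sum_{i\in\I}g_i
\end{equation}
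whenever $g\in[0,\infty)^\I$ is nondecreasing in all coordinates or
nonincreasing in all coordinates.
\end{lemma}

The arrays
\[
g^+_i:=\bigl(\fit_i-f^*(\one)\bigr)_+,\qquad
g^-_i:=\bigl(f^*(\zero)-\fit_i\bigr)_+
\]
measure how far the fit leaves the range of $f^*$. The first is nondecreasing
and the second is nonincreasing. Moreover $g_i^\pm\le|h_i|$, because
$f^*(\zero)\le\theta^*_i\le f^*(\one)$. Put $r_B:=\max_Bg^++\max_Bg^-$.
Applying \eqref{condense} to the squares of $g^+$ and $g^-$, we get
\begin{equation}\label{overshoot}
\sum_{B\in\Boxes}|B|\,r_B^2\le4^{d+1}\|h\|^2 .
\end{equation}
By \eqref{emvar}, $V_B(\theta^*)\le V^*$ and $V_B(\fit)\le V^*+r_B$, so that
$V_B(h)\le2V^*+r_B$.

Let $X_B,Y_B$ be given by Lemma~\ref{lem:noise} for the box $B$ and
$v_B:=V^*\sqrt{|B|}$. Summing over $B\in\Boxes$, and then using Cauchy-Schwarz
and \eqref{overshoot},
\begin{align*}
\ip{\xi}{h}
&\le\sum_B\Bigl(X_B\|h_B\|+Y_B\sqrt{|B|}\,r_B+2v_BY_B\Bigr)\\
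&\le\Bigl[\Bigl(\sum_BX_B^2\Bigr)^{1/2}
+2^{d+1}\Bigl(\sum_BY_B^2\Bigr)^{1/2}\Bigr]\|h\|+2\sum_Bv_BY_B .
\end{align*}
Now \eqref{basic} gives
\[
\E\|h\|^2\le C_d\sum_B\bigl(\E X_B^2+\E Y_B^2+v_B\E Y_B\bigr)
\le C_d\sum_B\bigl(1+\phi(v_B)\bigr).
\]
Since $\phi(v_B)\le(|B|/n)^{1/3}\phi(V^*\sqrt n)$, Lemma~\ref{lem:boxes}
bounds the right side by $C_d(\Lambda+\phi(V^*\sqrt n))$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

For each integer vector $k$ with $0\le k_j\le\log_2n_j$, let
$b_k:=a_z/\|a_z\|\in\R^\I$, where $z_j=n_j-2^{k_j}$. There are at least
$2^{-d}\Lambda$ such vectors. Their Gram matrix has entries
$\prod_j2^{-|k_j-k'_j|/2}$, so its row sums, and hence its eigenvalues, are at
most $6^d$. Put $\gamma_k:=\ip{\xi}{b_k}_+$ and
$u:=6^{-d}\sum_k\gamma_kb_k$. Then $\theta^*+u$ is feasible and
$\|u\|^2\le6^{-d}\sum_k\gamma_k^2=\ip{\xi}{u}$.

As $f^*$ is constant, $\theta^*+th$ is feasible for every $t\ge0$, and
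optimality of $t=1$ gives $\ip{\xi}{h}=\|h\|^2$. Comparing $\fit$ with
$\theta^*+u$, we obtain
\[
\|h\|^2=2\ip{\xi}{h}-\|h\|^2\ge2\ip{\xi}{u}-\|u\|^2
\ge6^{-d}\sum_k\gamma_k^2 .
\]
The claim follows because $\E\gamma_k^2=1/2$. \qed

\section{Proofs of technical lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{sec:noise}

Translate $B$ so that its least point is $\zero$.

\paragraph{One coordinate.}
Consider a side $\{0,\dots,N-1\}$ of $B$. For $0\le z\le N$, let $u_z\in\R^N$
be the indicator of $\{i\ge z\}$; thus $u_N=0$. The sets
\[
G_k:=\bigl\{\lfloor rN2^{-k}\rfloor:r=0,1,\dots,2^k\bigr\},\qquad k\ge0,
\]
increase from $\{0,N\}$ to $\{0,1,\dots,N\}$. Let $P_k$ be the orthogonal
projection that averages a vector over each interval $[s,t)$ between
consecutive points of $G_k$. Then $D_0:=P_0$ and $D_k:=P_k-P_{k-1}$, $k\ge1$,
are mutually orthogonal projections. Only finitely many are nonzero, they sum
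to the identity, and $D_k$ has rank at most $2^k$.

If $s\le z<t$, with $s,t$ consecutive in $G_k$, then
\begin{equation}\label{interp}
P_ku_z=\frac{t-z}{t-s}\,u_s+\frac{z-s}{t-s}\,u_t .
\end{equation}
Also $D_{k+1}u_s=0$ and $t-s<N2^{-k}+1$, so
$\|D_{k+1}u_z\|^2\le\|u_z-u_s\|^2=z-s\le N2^{-k}$. Together with
$\|D_0u_z\|^2\le N$, this gives
\begin{equation}\label{oned}
\|D_ku_z\|^2\le2N2^{-k}\qquad\text{for all }k\ge0\text{ and }0\le z\le N.
\end{equation}

\paragraph{One layer.}
Make this construction on every side of $B$, and define
\[
Q_\ell:=\sum_{k_1+\dots+k_d=\ell}D_{k_1}\otimes\dots\otimes D_{k_d},\qquad
M_\ell:=\max_{z\in B}|\ip{\xi_B}{Q_\ell a_z}|,\qquad\ell\ge0.
\]
The tensor products are mutually orthogonal projections that sum to the
identity, and $Q_\ell$ contains at most $(\ell+1)^{d-1}$ of them. Since
$a_z=u_{z_1}\otimes\dots\otimes u_{z_d}$, the rank bound and \eqref{oned} give
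\begin{equation}\label{layer}
\operatorname{rank}Q_\ell\le(\ell+1)^{d-1}2^\ell,\qquad
\|Q_\ell a_z\|^2\le2^d|B|(\ell+1)^{d-1}2^{-\ell}.
\end{equation}
Because $D_kP_\ell=D_k$ for $k\le\ell$, we have
$Q_\ell a_z=Q_\ell(P_\ell u_{z_1}\otimes\dots\otimes P_\ell u_{z_d})$. By
\eqref{interp}, this is a convex combination of the zero vector and of the
vectors $Q_\ell a_w$, $w\in B$, for which each $w_j$ lies in the set $G_\ell$
of the $j$th side. The maximum defining $M_\ell$ may therefore be restricted
to these $w$, of which there are at most $2^{\ell d}$.

If $\zeta_1,\dots,\zeta_R$ are centered Gaussian variables with variances at
most $\rho^2$, then $\E\max_r\zeta_r^2\le4\rho^2\log(2R)$, by Jensen's
inequality and $\E e^{\zeta_r^2/(4\rho^2)}\le\sqrt2$. Hence \eqref{layer}
yields
\begin{equation}\label{max}
\E M_\ell^2\le C_d|B|(\ell+1)^d2^{-\ell}.
\end{equation}

\paragraph{Adding the layers.}
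For an integer $L\ge1$, put
\[
\Pi:=\sum_{\ell<L}Q_\ell,\qquad X:=\|\Pi\xi_B\|,\qquad
Y:=|B|^{-1/2}\sum_{\ell\ge L}M_\ell .
\]
The array $a_\zero$ is constant, so $Q_\ell a_\zero=0$ for $\ell\ge1$. By
\eqref{steps}, every $\theta\in\R^B$ thus satisfies
\[
\ip{\xi_B}{\theta}=\ip{\Pi\xi_B}{\theta}
+\sum_{\ell\ge L}\sum_{z\ne\zero}\beta_z(\theta)\ip{\xi_B}{Q_\ell a_z}
\le X\|\theta\|+Y\sqrt{|B|}\,V_B(\theta).
\]
From \eqref{layer}, and from \eqref{max} with Minkowski's inequality,
\[
\E X^2=\operatorname{rank}\Pi\le L^{d-1}2^L,\qquad
(\E Y^2)^{1/2}\le C_d\sum_{\ell\ge L}(\ell+1)^{d/2}2^{-\ell/2}
\le C_dL^{d/2}2^{-L/2}.
\]
In particular $\E Y^2\le C_d$ for every $L$.

It remains to choose $L$. If $v=0$, take $L=1$. Otherwise let
$\lambda:=\log(2+v)$ and $\tau:=(v^2\lambda^{2-d})^{1/3}$, and let $L$ be the
least positive integer with $2^L\ge\tau$. Then either $L=1$ or $2^L<2\tau$.
Since $\log2\le\lambda\le2+v$, we have $\tau\le C_d(2+v)$ and so
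$L\le C_d\lambda$. Consequently
\[
\E X^2\le2+C_d\lambda^{d-1}\tau=2+C_d\phi(v),\qquad
v\,\E Y\le C_d\,v\lambda^{d/2}\tau^{-1/2}=C_d\phi(v),
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:boxes}}\label{sec:boxes}

We first partition one side $\{0,\dots,N-1\}$. Let $K\ge0$ be the largest
integer with $2(2^K-1)\le N$, and start from the list
$1,2,\dots,2^{K-1},2^{K-1},\dots,2,1$, which is empty if $K=0$. Its sum falls
short of $N$ by less than $2^{K+1}$, hence by a sum of distinct numbers among
$1,2,\dots,2^K$. Insert these numbers in the list, placing $2^K$ (if it
occurs) in the middle and each of the others beside an equal entry. Cut the
side into consecutive intervals $J$ with the resulting lengths.

The first and last intervals are singletons, and the lengths of neighbors
differ by a factor of at most two. All lengths are powers of two not exceeding
$N$, and each occurs at most three times. So there are at most $3(1+\log_2N)$
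intervals, and $\sum_J|J|^{1/3}\le3N^{1/3}/(1-2^{-1/3})$. Let $\Boxes$ be the
product of these partitions for $N=n_1,\dots,n_d$. The first two assertions
follow by multiplication.

For an interval $J$, let $J'$ be the next interval, or $J$ itself if $J$ is
the last singleton. Then $\max J\le\min J'$ and $|J|\le2|J'|$, and the map
$J\mapsto J'$ is at most two-to-one. For $B=J_1\times\dots\times J_d$, put
$B':=J_1'\times\dots\times J_d'$. If $g\ge0$ is nondecreasing, then
\[
|B|\max_Bg\le2^d|B'|\min_{B'}g\le2^d\sum_{i\in B'}g_i .
\]
The map $B\mapsto B'$ is at most $2^d$-to-one, so summing over $B$ proves
\eqref{condense}. For nonincreasing $g$, use the previous interval in place of
the next. \qed

\begin{thebibliography}{99}

\bibitem{BGL}
Blei, R., F.~Gao, and W.~V. Li (2007).
Metric entropy of high dimensional distributions.
\emph{Proc. Amer. Math. Soc.} 135, 4009--4018.

\bibitem{Cha}
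Chatterjee, S. (2014).
A new perspective on least squares under convex constraint.
\emph{Ann. Statist.} 42, 2340--2381.

\bibitem{CGS}
Chatterjee, S., A.~Guntuboyina, and B.~Sen (2018).
On matrix estimation under monotonicity constraints.
\emph{Bernoulli} 24, 1072--1100.

\bibitem{DHL}
Dalalyan, A., M.~Hebiri, and J.~Lederer (2017).
On the prediction performance of the Lasso.
\emph{Bernoulli} 23, 552--581.

\bibitem{DKLL}
Dunker, T., T.~K\"uhn, M.~Lifshits, and W.~Linde (1999).
Metric entropy of integration operators and small ball probabilities for the
Brownian sheet.
\emph{J. Approx. Theory} 101, 63--77.

\bibitem{FGS}
Fang, B., A.~Guntuboyina, and B.~Sen (2021).
Multivariate extensions of isotonic regression and total variation denoising
via entire monotonicity and Hardy-Krause variation.
\emph{Ann. Statist.} 49, 769--792. arXiv:1903.01395.

\bibitem{HMRR}
H\"utter, J.-C., C.~Mao, P.~Rigollet, and E.~Robeva (2020).
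Estimation of Monge matrices.
\emph{Bernoulli} 26, 3051--3080. arXiv:1904.03136.

\bibitem{KG}
Ki, D. and A.~Guntuboyina (2026).
What functions does XGBoost learn?
arXiv:2601.05444.

\bibitem{KL}
K\"uhn, T. and W.~Linde (2002).
Optimal series representation of fractional Brownian sheets.
\emph{Bernoulli} 8, 669--696.

\bibitem{OvdG}
Ortelli, F. and S.~van de Geer (2021).
Tensor denoising with trend filtering.
arXiv:2101.10692.

\bibitem{Tem}
Temlyakov, V. (2018).
\emph{Multivariate Approximation}. Cambridge University Press.

\bibitem{WSST}
Wang, Y.-X., J.~Sharpnack, A.~J. Smola, and R.~J. Tibshirani (2016).
Trend filtering on graphs.
\emph{J. Mach. Learn. Res.} 17(105), 1--41.

\end{thebibliography}
\end{document}
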